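# A Short Regret Analysis of Multi-stage Arm Elimination with High-dimensional Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short, self-contained proof of the regret bound of Qian, Ing and Liu for the bandit problem with high-dimensional covariates. The algorithm, its forward-backward greedy estimator and the form of the bound are unchanged. One inequality for least squares fits, applied twice, replaces the eleven lemmas behind the original estimation analysis. An induction on a single event then handles the adaptive sampling, and the logarithmic bound under a margin condition follows in a few more lines. As in the original proof, the sparse eigenvalue condition must hold at a large enough multiple of the sparsity. An example shows that this requirement cannot be dropped.

**Key Words:** arm elimination, contextual bandits, forward-backward greedy algorithm, margin condition, sparse eigenvalue

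## 1. Introduction

A clinic choosing a dose, or a website choosing an article, sees a long list of user characteristics, takes one action, and learns only that action's outcome. A standard model gives each action, or arm, its own sparse linear reward function.

Regret bounds for linear models with arm-specific coefficients are of two kinds. Goldenshluger and Zeevi (2013) and Bastani and Bayati (2020) obtained polylogarithmic regret under margin and gap conditions. Qian, Ing and Liu (2024), henceforth QIL, dispensed with both conditions. Their main result (Theorem 3) is a nearly square-root bound for an algorithm that combines arm elimination with the Interactive Greedy Algorithm (IGA; Qian et al., 2019). Their Theorem 7 improves the rate when a margin condition holds.

Most of their proof concerns IGA. It rests on eleven lemmas, four of whose proofs are referred to Zhang (2011). Jalali et al. (2011) simplified the analysis of forward-backward selection, and Liu et al. (2014) and Qian et al. (2019) developed it further. These three analyses restrict the ratio of the largest to the smallest $s$-sparse eigenvalue, which QIL do not. For covariates with common correlation $1/2$ the ratio is $s+1$, and none of the three applies. Kozbur (2017) avoids such a restriction for purely forward regression, through a longer argument based on Grothendieck's inequality.

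In this paper we prove both regret bounds of QIL, quoting only the Azuma–Hoeffding inequality. *There are three contributions.*

First, we show that a forward step changes each residual correlation by at most a constant times the square root of the step's gain. The error bound that holds when IGA stops therefore also holds during the run, where it limits the number of selected variables. This removes the comparisons with oracle fits, the case distinctions and the noise bounds uniform over supports. Second, we handle adaptive sampling without extracting an i.i.d. subsample or conditioning on earlier successes. No lower tail bound on an arm's sample size is needed, because that size cancels. Third, we show that a size requirement on one constant, which QIL impose inside their proof, is necessary in some form.

Several ingredients are borrowed. Examining the first time the active set becomes large, and using the backward test to bound coefficients from below, go back to Zhang (2011). At termination, our inequality (A.2) is a least squares form of the stopping error bound of Jalali et al. (2011). Martingale bounds for the noise and the Gram matrix appear in Bastani and Bayati (2020) and Oh et al. (2021), respectively. An induction alternating between good estimates and good arm choices is used by Lee et al. (2025) and, with conditioning, by QIL. The elementary elimination step is the one in QIL's Propositions 2 and 3; see also Perchet and Rigollet (2013).

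Section 2 gives the setting, and Sections 3 and 4 describe the algorithm. Sections 5 and 6 state the results, which are proved in the Supplement. Throughout, $n\le N$ indexes visits, $k\le K$ stages and $i\le l$ arms.

## 2. Setting for sparse linear bandits

There are $l\ge2$ arms, forming a set $\mathcal I$. At visit $n$ the agent sees $\mathbf X_n\in\mathbb R^p$, chooses an arm $I_n$ and receives $f_{I_n}(\mathbf X_n)+\varepsilon_{I_n,n}$, where $f_i(\mathbf x)=\mathbf x^T\boldsymbol\beta_i$. The vectors $(\mathbf X_n,\varepsilon_{1,n},\dots,\varepsilon_{l,n})$ are i.i.d. and independent of the agent's randomization. They satisfy

$$\|\mathbf X_n\|_\infty\le\theta,\qquad \|\boldsymbol\beta_i\|_1\le b,\qquad \mathrm E(e^{v\varepsilon_{i,n}}\mid\mathbf X_n)\le e^{v^2\sigma^2/2}\quad(v\in\mathbb R).$$

### 2.1. Definitions and assumptions

Write $q=\max_i\|\boldsymbol\beta_i\|_0$, $p_N=p\vee N$ and $f^*=\max_if_i$. Let $\mathcal T_i$ be the region where arm $i$ is the unique best arm. The arms split into a competitive set $\mathcal I_o$ and a possibly empty non-competitive set $\mathcal I_u$. Put $\Sigma=\mathrm E(\mathbf X\mathbf X^T)$. Let $\Sigma_i=\mathrm E(\mathbf X\mathbf X^T\mid\mathbf X\in\mathcal T_i)$ for $i\in\mathcal I_o$, and $\Sigma_i=\Sigma$ for $i\in\mathcal I_u$. The assumptions are those of QIL.

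**Assumption 1.** For some $c_1>0$, $P(\mathbf X\in\mathcal T_i)>c_1$ for all $i\in\mathcal I_o$.

**Assumption 2.** For some $c_2>0$ and $0\le\psi\le1/4$, almost surely $f^*(\mathbf X)-f_i(\mathbf X)>c_2/(N^\psi\vee\sqrt{\log N})$ for all $i\in\mathcal I_u$.

**Assumption 3.** For some $c_*>0$ and $C_1>1$, $\mathbf v^T\Sigma_i\mathbf v>c_*$ for all $i\in\mathcal I$ and all unit vectors with $\|\mathbf v\|_0\le q_*:=C_1q$.

Lowering $c_2$ preserves Assumption 2, so we take $c_2\le\theta b$. The regions $\mathcal T_i$ are disjoint, so $c_1|\mathcal I_o|<1$. The algorithm has two fixed parameters, $h\ge1$ and $0<\rho\le1$, and we require

$$C_1\ge\frac{64\theta^4}{\rho\kappa^2},\qquad\text{where }\kappa:=\frac{c_1^2c_*}{2h}.\tag{1}$$

**Remark 1.** Condition (1) asks no more than the original proof does. QIL state Assumption 3 with $C_1>1$, but their display (A.41) takes $C_1\ge2+1024\theta^2/(c_1^4c_*^2)$. For their default values $h=\rho=1$, condition (1) reads $C_1\ge256\theta^4/(c_1^4c_*^2)$, which is weaker when $\theta\le2$. It is weaker for every $\theta$ once $\theta^2$ in (A.41) is read as $\theta^4$, the power in the hypothesis of their Lemma 6 that (A.41) serves to verify. The proof of that lemma also involves the factor $\rho$.

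If every $\Sigma_i$ has smallest eigenvalue above $c_*$, then (1) is no restriction. Assumption 3 holds for all $C_1$, and raising $C_1$ amounts to raising the tuning constants $c_0,c_\rho,\tilde c_\rho$ below.

### 2.2. Algorithm evaluation

Performance is measured by the expectation of

$$R_N=\sum_{n=1}^N\big(f^*(\mathbf X_n)-f_{I_n}(\mathbf X_n)\big).$$

Each summand is at most $2\theta b$.

### 2.3. A cautionary example

No fixed value of $C_1$ suffices for all $\theta$ and $c_*$. The following result concerns the algorithm of Sections 3 and 4, and is not used in the regret proofs.

**Proposition 1.** *For every $C_1>1$ there is a sequence of noiseless two-armed problems, indexed by $N$, that satisfies Assumptions 1–3 with $\psi=0$ and with $p,q,\theta,b,c_1,c_*$ independent of $N$, and has the following property. For $\rho=1$ and any fixed positive tuning constants, there is $c>0$ such that Algorithm 1 has $\mathrm E(R_N)\ge cN(\log N)^{-1/3}$ for all large $N$.*

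## 3. The multi-stage algorithm

Stage 0 has $N_0=l\tau_0$ visits, where $\tau_0=c_0q_*^2\log p_N\,(N^{2\psi}\vee\log N)$ is taken to be an integer. Stage $k\ge1$ has $N_k=2N_{k-1}$ visits, except that the last stage $K$ may be shorter. Thus $K\le\log_2N$. Let $\mathcal A_{k,i}$ be the set of stage-$k$ visits assigned to arm $i$, and put

$$\xi_0=\frac{c_r\log p_N}{\tau_0},\qquad b_0=q_*\sqrt{\frac{2c_\rho\log p_N}{\tau_0}},\qquad \delta_N=2\theta b_0,$$

$$\xi_{k}=\frac{c_r'\log p_N}{N_{k-1}},\qquad b_k=q_*\sqrt{\frac{2\tilde c_\rho\log p_N}{N_k}},\qquad \Delta_k=2\theta b_k\qquad(k\ge2).$$

**Algorithm 1** (QIL).

1. In stage 0, play each arm $\tau_0$ times on a fixed schedule. Let $\tilde{\boldsymbol\beta}_i$ be the IGA fit on $\mathcal A_{0,i}$ with threshold $\xi_0$.
2. At visit $n$ of stage $k\ge1$:
   - Let $\tilde{\mathcal S}_n$ contain the arms whose value $\mathbf X_n^T\tilde{\boldsymbol\beta}_i$ is within $\delta_N$ of the largest over $\mathcal I$.
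   - If $k=1$, put $\hat{\mathcal S}_n=\tilde{\mathcal S}_n$. Otherwise let $\hat{\mathcal S}_n$ contain the arms of $\tilde{\mathcal S}_n$ whose value $\mathbf X_n^T\hat{\boldsymbol\beta}_{i,k}$ is within $\Delta_k$ of the largest over $\tilde{\mathcal S}_n$.
   - Draw $I_n$ from $\hat{\mathcal S}_n$, with weight $h$ on the estimated best arm and weight 1 on each other arm.
3. After stage $k$, $1\le k<K$, let $\hat{\boldsymbol\beta}_{i,k+1}$ be the IGA fit on $\mathcal A_{k,i}$ with threshold $\xi_{k+1}$. If $\mathcal A_{k,i}$ is empty, use all past data of arm $i$.

QIL's theorems assert that suitable tuning constants exist. In place of the numerical values in their Remark 4, we allow any positive constants with

$$c_r,\,c_r'\ge\frac{256\theta^4\sigma^2}{\rho\kappa^2},\qquad c_\rho\ge\frac{c_r}{8\theta^2},\qquad \tilde c_\rho\ge\frac{64c_r'}{\theta^2},\qquad c_0\ge\frac{32\theta^2c_\rho}{c_2^2}\vee\frac{16\theta^4}{\kappa^2}.\tag{2}$$

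## 4. Coefficient estimation

For data $\mathbb X\in\mathbb R^{m\times p}$ and $\mathbf y\in\mathbb R^m$, let

$$Q(\boldsymbol\gamma)=\frac1m\|\mathbf y-\mathbb X\boldsymbol\gamma\|_2^2,\qquad \phi(\boldsymbol\gamma)=Q(\boldsymbol\gamma)-\min_{j,\alpha}Q(\boldsymbol\gamma+\alpha\mathbf e_j),$$

where $\mathbf e_j$ is the $j$th coordinate vector. To *refit* means to replace $\boldsymbol\gamma$ by a least squares fit on the active set $G$.

**Algorithm 2** (IGA with threshold $\xi>0$). Start from $G=\varnothing$ and $\boldsymbol\gamma=\mathbf 0$, and iterate the following steps.

1. Add any $j\notin G$ with $Q(\boldsymbol\gamma)-\min_\alpha Q(\boldsymbol\gamma+\alpha\mathbf e_j)\ge\rho\phi(\boldsymbol\gamma)$, and refit. Record the decrease of $Q$ as the *gain* $\xi^{(r)}$, where $r$ is the new size of $G$.
2. While some $j\in G$ has deletion cost $Q(\boldsymbol\gamma-\gamma_j\mathbf e_j)-Q(\boldsymbol\gamma)$ below $\xi^{(|G|)}/2$, delete the cheapest one and refit.
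3. If $\phi(\boldsymbol\gamma)<\xi$, stop and output $\boldsymbol\gamma$.

The algorithm always stops. The nonnegative quantity $Q(\boldsymbol\gamma)+\frac12\sum_{r=1}^{|G|}\xi^{(r)}$ does not increase at a deletion, and it falls by at least $\rho\xi/2$ at every addition after the first.

## 5. Analysis of the algorithm

### 5.1. Outline of the two analysis steps

The first step is a deterministic bound for IGA.

**Proposition 2.** *Let $\mathbf y=\mathbb X\boldsymbol\beta+\boldsymbol\varepsilon$, where $\mathbb X\in[-\theta,\theta]^{m\times p}$ and $\|\boldsymbol\beta\|_0\le q$ for an integer $q\ge1$. Let $\mu>0$ and $s\ge1$ satisfy*

$$s\ge\frac{64\theta^4q}{\rho\mu^2},\qquad \|\mathbb X^T\boldsymbol\varepsilon\|_\infty\le\frac{m\mu\sqrt{\rho\xi}}{4\theta},\qquad \|\mathbb X\mathbf v\|_2^2\ge m\mu\|\mathbf v\|_2^2\ \text{ whenever }\|\mathbf v\|_0\le s.\tag{3}$$

*Then the output $\hat{\boldsymbol\beta}$ of Algorithm 2 satisfies $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_1\le s\sqrt{\xi}/(2\theta)$.*

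The second step is an induction over stages. Accurate estimates keep the best arm available, so each competitive arm is sampled throughout its own region. Proposition 2 then makes the next estimates accurate.

**Proposition 3.** *Suppose Assumptions 1–3, (1) and (2) hold, and $N>N_0$. There is an event $E$ with $P(E^c)\le1/N$ on which, almost surely, every visit $n$ of every stage $k\ge1$ satisfies*

$$I_n\in\mathcal I_o\quad\text{and}\quad f^*(\mathbf X_n)-f_{I_n}(\mathbf X_n)\le d_k,$$

*where $d_1=\theta b$ and $d_k=\frac{17}{16}\Delta_k$ for $k\ge2$.*

### 5.2. Upper bound on cumulative regret

Summing over visits gives Theorem 3 of QIL, with the same expressions for $C_{21}$ and $C_{22}$.

**Theorem 1.** *Under Assumptions 1–3, with constants satisfying (1) and (2), Algorithm 1 has*

$$\mathrm E(R_N)\le C_{21}\,lq_*^2\log p_N\,(N^{2\psi}\vee\log N)+C_{22}\,q_*\sqrt{N\log p_N},\tag{4}$$

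*where $C_{21}=4\theta bc_0+6\theta b$ and $C_{22}=8\theta\tilde c_\rho^{1/2}$. If also $\psi=0$, $l$ and $q_*$ are fixed, and $p=o(N^\zeta)$ for some $\zeta>0$, then $\mathrm E(R_N)\le2C_{22}q_*\sqrt{N\log p_N}$ for all large $N$.*

## 6. Adaptive performance

Let $f^\sharp(\mathbf x)$ be the largest value $f_i(\mathbf x)$, $i\in\mathcal I_o$, that is strictly below $f^*(\mathbf x)$. If there is none, put $f^\sharp(\mathbf x)=f^*(\mathbf x)$.

**Assumption 4.** For some $L>0$ and all $\delta>0$, $P\big(0<f^*(\mathbf X)-f^\sharp(\mathbf X)<\delta\big)\le L\delta$.

**Theorem 2.** *Under the conditions of Theorem 1 and Assumption 4, with $\psi=0$ and $N\ge3$,*

$$\mathrm E(R_N)\le\big(C_{21}+32L\theta^2\tilde c_\rho\big)\,lq_*^2\log p_N\log N.$$

This is Theorem 7 of QIL, with the factor $L$ that their display (A.28) omits.

## 7. Discussion

The regret bounds need only a crude $\ell_1$ error bound, and that bound follows from the normal equations and the two tests IGA performs. We have not reproved QIL's lower bound, refined estimation bounds or variable selection results, none of which the argument uses. Proposition 1 shows that $C_1$ must depend on the conditioning of the design, but it does not determine the best form of (1).

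# Supplement

## A. Proofs of main propositions and theorems

### A.1. Proofs for Section 5.1

*Proof of Proposition 2.* Taking $\mathbf v=\mathbf e_1$ in (3) gives $\mu\le\theta^2$, so $s\ge64q$. Let $S$ be the support of $\boldsymbol\beta$, and let $\mathbf g(\boldsymbol\gamma)=\mathbb X^T(\mathbf y-\mathbb X\boldsymbol\gamma)/m$ be the vector of residual correlations. With $a_j=\|\mathbb X\mathbf e_j\|_2^2/m\le\theta^2$,

$$Q(\boldsymbol\gamma+\alpha\mathbf e_j)=Q(\boldsymbol\gamma)-2\alpha g_j(\boldsymbol\gamma)+a_j\alpha^2.$$

Minimizing over $\alpha$ gives

$$\|\mathbf g(\boldsymbol\gamma)\|_\infty\le\theta\sqrt{\phi(\boldsymbol\gamma)}.\tag{A.1}$$

If $\boldsymbol\gamma$ is a least squares fit on $G$, then $\mathbf g(\boldsymbol\gamma)$ vanishes on $G$, and so the deletion cost of $j\in G$ is at most $\theta^2\gamma_j^2$.

*(a) The basic inequality.* Let $\boldsymbol\gamma$ be a least squares fit on $G$, with $|G|\le s-q$. We claim that for every $t\ge\xi$,

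$$\|\mathbf g(\boldsymbol\gamma)\|_\infty\le2\theta\sqrt t\quad\Longrightarrow\quad\|\boldsymbol\gamma-\boldsymbol\beta\|_2^2\le\frac{\rho ts}{4\theta^2}.\tag{A.2}$$

The vector $\mathbf v=\boldsymbol\gamma-\boldsymbol\beta$ has at most $s$ nonzero entries, and only coordinates in $S\setminus G$ contribute to $\mathbf v^T\mathbf g(\boldsymbol\gamma)$. Since $\mathbf g(\boldsymbol\beta)=\mathbb X^T\boldsymbol\varepsilon/m$, condition (3) gives

$$\mu\|\mathbf v\|_2^2\le\frac{\|\mathbb X\mathbf v\|_2^2}m=\mathbf v^T\mathbf g(\boldsymbol\beta)-\mathbf v^T\mathbf g(\boldsymbol\gamma)\le\Big(\frac{\mu\sqrt{\rho\xi s}}{4\theta}+2\theta\sqrt{tq}\Big)\|\mathbf v\|_2.$$

Each term in parentheses is at most $\mu\sqrt{\rho ts}/(4\theta)$, which proves (A.2).

*(b) The active set stays small.* Suppose some iteration ends with $|G|\ge\lfloor s\rfloor-q$, and consider the earliest one. It deletes nothing and ends with $|G|=\lfloor s\rfloor-q\ge2$, so it is not the first iteration. Say it moves the fit from $\boldsymbol\gamma'$ to $\boldsymbol\gamma$, and write its gain as $\rho t$. The selection and stopping rules give $t\ge\phi(\boldsymbol\gamma')\ge\xi$.

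By Pythagoras' theorem, $\|\mathbb X(\boldsymbol\gamma-\boldsymbol\gamma')\|_2^2=m\rho t$. By the Cauchy–Schwarz inequality, each coordinate of $\mathbf g$ therefore moves by at most $\theta\sqrt{\rho t}$. With (A.1), this gives

$$\|\mathbf g(\boldsymbol\gamma)\|_\infty\le\theta\sqrt{\phi(\boldsymbol\gamma')}+\theta\sqrt{\rho t}\le2\theta\sqrt t,$$

so (A.2) applies. On the other hand, nothing was deleted, so $\theta^2\gamma_j^2\ge\rho t/2$ for all $j\in G$. As $|G\setminus S|\ge\lfloor s\rfloor-2q>s/2$,

$$\|\boldsymbol\gamma-\boldsymbol\beta\|_2^2\ge\sum_{j\in G\setminus S}\gamma_j^2>\frac{\rho ts}{4\theta^2},$$

which contradicts (A.2).

*(c) The output.* By (b), the final active set has $|G|\le s-q$. By (A.1) and the stopping rule, (A.2) applies with $t=\xi$. Hence $\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_1\le\sqrt s\,\|\hat{\boldsymbol\beta}-\boldsymbol\beta\|_2\le s\sqrt\xi/(2\theta)$. □

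*Proof of Proposition 3.* We use the Azuma–Hoeffding inequality (Hoeffding, 1963; Azuma, 1967) in the following form. If an adapted sequence satisfies $\mathrm E(e^{vD_n}\mid\text{past})\le e^{v^2a^2/2}$ for all $v$, then

$$P\big(|D_1+\dots+D_m|>au\sqrt m\big)\le2e^{-u^2/2}\qquad(u>0).$$

The hypothesis holds when $D_n$ is a $[-a,a]$-valued variable minus its conditional mean.

*(a) The event.* Put $m_0=\tau_0$, and $m_k=N_k$ for $1\le k<K$. Let $\mathcal F_n$ be the history through visit $n$. For $0\le k<K$ and $i\in\mathcal I$, define

$$\mathbf z_{k,i}=\sum_{n\in\mathcal A_{k,i}}\mathbf X_n\varepsilon_{i,n},\qquad \Gamma_{k,i}=\sum_{n\in\mathcal A_{k,i}}\mathbf X_n\mathbf X_n^T,\qquad \bar\Gamma_{k,i}=\sum_{n\text{ in stage }k}\mathrm E\big(1_{\{I_n=i\}}\mathbf X_n\mathbf X_n^T\mid\mathcal F_{n-1}\big).$$

Let $E$ be the event that, for all such $k$ and $i$,

$$\|\mathbf z_{k,i}\|_\infty\le4\theta\sigma\sqrt{m_k\log p_N},\qquad \max_{j,j'}\big|(\Gamma_{k,i}-\bar\Gamma_{k,i})_{jj'}\big|\le4\theta^2\sqrt{m_k\log p_N}.$$

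Given $\mathcal F_{n-1}$ and $\mathbf X_n$, the choice $I_n$ is independent of the errors at visit $n$. Each entry above is thus a sum of $m_k$ increments to which the inequality applies, with $a=\theta\sigma$ or $a=\theta^2$. There are $Kl(p+p^2)\le2p_N^4$ entries, so $P(E^c)\le2p_N^4\cdot2p_N^{-8}\le1/N$. From here on, fix an outcome in $E$.

*(b) Exploration gives accuracy.* Call $(k,i)$ *explored* if $\mathbf v^T\bar\Gamma_{k,i}\mathbf v\ge2\kappa m_k$ for all unit vectors with $\|\mathbf v\|_0\le q_*$. Such vectors have $\|\mathbf v\|_1^2\le q_*$, and (2) gives $m_k\ge\tau_0\ge16\theta^4q_*^2\log p_N/\kappa^2$. For an explored pair, therefore,

$$\mathbf v^T\Gamma_{k,i}\mathbf v\ge2\kappa m_k-4\theta^2q_*\sqrt{m_k\log p_N}\ge\kappa m_k.$$

In particular, $m=|\mathcal A_{k,i}|$ is positive. Apply Proposition 2 to this sample with $s=q_*$ and $\mu=\kappa m_k/m$.

Since $m\le m_k$, we have $\mu\ge\kappa$, and the first condition in (3) follows from (1). The other two conditions involve $m$ only through $m\mu=\kappa m_k$. The third was just verified. The second follows from the bound on $\mathbf z_{k,i}$, because by (2) the threshold in use satisfies $\xi\ge256\theta^4\sigma^2\log p_N/(\rho\kappa^2m_k)$.

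The $\ell_1$ error is thus at most $q_*\sqrt\xi/(2\theta)$. By (2) and $N_{k+1}\le2N_k$, every explored pair satisfies

$$\|\tilde{\boldsymbol\beta}_i-\boldsymbol\beta_i\|_1\le b_0\quad(k=0),\qquad \|\hat{\boldsymbol\beta}_{i,k+1}-\boldsymbol\beta_i\|_1\le\frac{b_{k+1}}{16}\quad(k\ge1).\tag{A.3}$$

*(c) Accuracy gives exploration.* The triangle inequality yields the following fact.

> (∗) Suppose a set of arms contains the optimal arms at $\mathbf x$, and each of its mean rewards is estimated within $e$. Keep the arms whose estimate is within $d\ge2e$ of the largest in the set. Then the optimal arms are kept, and every kept arm has regret at most $d+2e$.

Every pair $(0,i)$ is explored, because $\bar\Gamma_{0,i}=\tau_0\Sigma\succeq\tau_0c_1\Sigma_i$ and $c_1c_*\ge2\kappa$. By (A.3) and (∗), the set $\tilde{\mathcal S}_n$ contains the optimal arms, and its members have regret at most

$$4\theta b_0\le\frac{c_2}{N^\psi\vee\sqrt{\log N}}\le\theta b=d_1.$$

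Here the first inequality is from (2). By Assumption 2, these members are all competitive, for almost every covariate value.

We now show by induction that, for almost every covariate value, the rule of stage $k$ keeps the optimal arms and keeps only competitive arms with regret at most $d_k$. This was just proved for $k=1$.

Suppose it holds for some $k<K$, and let $i\in\mathcal I_o$. Let $\pi_{k,i}(\mathbf x)$ be the probability that the stage-$k$ rule assigns arm $i$ to $\mathbf x$. This function is determined by the earlier stages. For almost every $\mathbf x\in\mathcal T_i$, arm $i$ is one of at most $|\mathcal I_o|$ kept arms, so $\pi_{k,i}(\mathbf x)\ge1/(h|\mathcal I_o|)\ge c_1/h$. Therefore

$$\bar\Gamma_{k,i}=N_k\int\pi_{k,i}(\mathbf x)\,\mathbf x\mathbf x^T\,dP_{\mathbf X}(\mathbf x)\succeq\frac{c_1^2N_k}{h}\Sigma_i,$$

and $(k,i)$ is explored. By (A.3), we may apply (∗) to $\tilde{\mathcal S}_n\subseteq\mathcal I_o$ in stage $k+1$, with $d=\Delta_{k+1}$ and $2e=\Delta_{k+1}/16$. This completes the induction. □

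### A.2. Proofs for Sections 5.2 and 6

If $N\le N_0$, both theorems follow from $R_N\le2\theta bl\tau_0$. Assume $N>N_0$, so that $N\ge3$. The event $E^c$ contributes at most $2\theta b$ to $\mathrm E(R_N)$. On $E$, stages 0 and 1 contribute at most $2\theta bN_0+\theta bN_1\le4\theta bl\tau_0$. These amounts together are at most the first term of (4). It remains to bound the contribution of stages $k\ge2$ on $E$.

*Proof of Theorem 1.* The complete stages double in length, so for $K\ge3$,

$$\sum_{k=2}^{K-1}\sqrt{N_k}=(1+\sqrt2)\big(\sqrt{2N_{K-1}}-\sqrt{N_2}\big)\le(1+\sqrt2)\sqrt{N_2+\dots+N_{K-1}}.$$

Since $(1+\sqrt2)^2+1<7$, the Cauchy–Schwarz inequality gives $\sum_{k=2}^K\sqrt{N_k}\le\sqrt{7N}$. This also holds for $K\le2$. By Proposition 3, the remaining contribution is at most

$$\sum_{k=2}^KN_kd_k\le\frac{17\sqrt{14}}8\,\theta q_*\sqrt{\tilde c_\rho N\log p_N}\le C_{22}\,q_*\sqrt{N\log p_N}.$$

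This proves (4). Under the additional conditions, the first term of (4) is $O(\log^2N)$ and is eventually smaller than the second. □

*Proof of Theorem 2.* On $E$ the chosen arm is competitive. A stage-$k$ visit therefore incurs regret only if $0<f^*(\mathbf X_n)-f^\sharp(\mathbf X_n)\le d_k$, and then it incurs at most $d_k$. By Assumption 4, the remaining contribution is at most

$$L\sum_{k=2}^KN_kd_k^2\le10KL\theta^2\tilde c_\rho q_*^2\log p_N.$$

The bound $K\le\log_2N\le2\log N$ finishes the proof. □

## B. Ancillary proof for Section 2.3

*Proof of Proposition 1.* The construction uses a familiar weakness of forward selection, which can prefer decoy variables to the true ones (Zhang, 2011; Qian et al., 2019).

*(a) The problems.* Fix an even integer $M\ge2C_1$ and put $\eta=(\log N)^{-1/3}$. Let $D_1,\dots,D_M,B,W,Z$ be independent uniform signs, and let $A=\sum_jD_j$. Define

$$\mathbf X=(D_1+\eta Z,\ D_2,\ \dots,\ D_M,\ A+2MB,\ A-2MB,\ W)^T,\qquad f_1(\mathbf X)=A,\qquad f_2(\mathbf X)=\frac{\eta W}2.$$

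Here $f_1$ is the average of coordinates $M+1$ and $M+2$. Thus $q=2$ and $q_*\le M$, and we may take $\theta=3M$ and $b=1$.

For $N\ge3$ the arms never tie, and $\mathbf X$ has the same law as $-\mathbf X$. Hence $P(\mathbf X\in\mathcal T_i)=1/2$ and $\Sigma_1=\Sigma_2=\Sigma$. At $\eta=0$, the null space of $\Sigma$ is spanned by $(2,\dots,2,-1,-1,0)^T$, which has $M+2$ nonzero entries. By compactness and continuity, Assumption 3 holds with a fixed $c_*>0$ for all large $N$.

*(b) The stage-0 fits.* We have $\tau_0^{-1/2}\asymp\eta^3$, $\xi_0\asymp\eta^3$ and $\delta_N\asymp\eta^{3/2}$.

Consider arm 1, first with $\eta=0$ and population moments in place of sample moments. Suppose the active set is a proper subset of the first $M$ columns. Each remaining one of these columns offers a decrease of 1, while each of the last three offers at most $M^2/(M+4M^2)<1/4$. After the addition, every deletion costs 1, against a threshold of $1/2$. These finitely many comparisons are strict, and the sample moments converge. So with probability tending to one, the first $M$ iterations select exactly the first $M$ columns.

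The response is the sum of those columns minus $\eta Z$. Their normalized Gram matrix tends to the identity, and the sample mean of $Z$ times any column is $O_p(\eta)$. The fitted coefficients are therefore $1+O_p(\eta^2)$, and all residual correlations are $O_p(\eta^2)$. Hence $\phi=O_p(\eta^4)=o_p(\xi_0)$, and IGA stops there with probability tending to one. Uniformly over covariate values,

$$\mathbf X^T\tilde{\boldsymbol\beta}_1=A+\eta Z+O_p(\eta^2).$$

The response of arm 2 is a multiple of the last column. With probability tending to one, IGA selects that column and stops with $\tilde{\boldsymbol\beta}_2=\boldsymbol\beta_2$.

*(c) The regret.* The event $\{A=0,\ W=Z=1\}$ has a fixed positive probability. On it, arm 2 is better by $\eta/2$, but its estimated reward trails by $\eta/2+O_p(\eta^2)$. With probability tending to one this exceeds $\delta_N$, and arm 2 is then excluded from $\tilde{\mathcal S}_n$ at every such visit after stage 0. Those visits are independent of stage 0, and $N_0=o(N)$. Thus $\mathrm E(R_N)\ge cN\eta$ for some $c>0$ and all large $N$. □
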